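# Sharp Length Generalization for Convolution-Augmented Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short convolutions in front of an attention head let a single layer perform associative recall. Li, Zhang, Huang and Oymak proved that such a layer generalizes in length: error $\varepsilon$ at training length $L$ gives error $O(\varepsilon n)$ at length $n$, provided $\varepsilon=O(1/L)$ and the value filter is nonnegative. We show that the true rate is $\varepsilon n/L$, and that $\varepsilon$ only has to be below a constant. The rate holds for $N$-gram recall, with constants independent of $N$, the weights, the dimension and the vocabulary size. It extends to signed value filters up to the scale of the output, and to arbitrary local nonlinear values when two training lengths are available. For single-token recall with $H$ heads, the optimal rate becomes $\varepsilon(n/L)^H$. We also give a layer with fixed weights that solves single-token recall at every length.

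| | Li et al. [1] | This paper |
|---|---|---|
| Training error allowed | $O(1/L)$ | a constant |
| Error at length $n\ge L$ | $O(\varepsilon n)$ | $O(\varepsilon n/L)$, optimal |
| Correct decoding up to length | $\Omega(1/\varepsilon)$ | $\Omega(L/\varepsilon)$, optimal |
| Values | nonnegative filter | also signed or nonlinear, as above |

*Table 1: Guarantees for one head with well-separated token embeddings.*

## 1 Introduction

In associative recall, a model must locate an earlier occurrence of its most recent tokens and return the token that came next. This is the operation performed by induction heads [2], and it explains much of the quality gap between attention and its efficient alternatives [3].

Li et al. [1] studied recall for the Convolution-Augmented Transformer (CAT), which filters keys, queries and values before attention. Their Theorem 1 constructs a one-layer solution whose logits grow logarithmically with the length. Their Theorem 2 shows that *every* sufficiently accurate solution of a certain form generalizes in length.

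That guarantee gains nothing from a longer training context. Its conclusion does not improve with $L$, while its hypothesis becomes harder to meet. Its proof shows that the filter is close to a pure shift, which need not be true once the filter may have negative taps.

We use a different argument that does not identify the weights. The numerator and denominator of a softmax head are sums over local windows. We write their values on a long input as signed sums of their values on $O(n/L)$ training inputs. Comparing training inputs with different labels then shows that distractors barely move the denominator. Our contributions are as follows.

- We prove the optimal rate $\varepsilon n/L$ for one head (Theorem 1). Throughout the setting of [1, Theorem 2], we also weaken the hypothesis by a factor of order $L$ and sharpen all three conclusions (Proposition 1).
- We show that the length dependence in [1, Theorem 1] is avoidable for single-token recall. For $N$-grams with $N\ge2$, one head with scalar filters cannot avoid it (Theorem 2).
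- For single-token recall, we show that the worst-case growth exponent equals the number of heads (Theorem 3).

## 2 Related Works

**Convolution and recall.** The closest work is [1], from which we take the architecture, the task and the key-delay construction. Its appendix extends the length guarantee to $N$-grams. That extension assumes either an $\ell_1$ bound on the filter, or linear independence of the embeddings at a cost exponential in $N$. Other one-layer constructions shift keys and values [4], convolve keys [5], or difference keys and queries [6].

**Length generalization.** Huang et al. [7] prove generalization in the limit for an idealized learner. Izzo, Nichani and Lee [8] make this quantitative by simulating a long input with a short one. Their one-layer training length depends on the weight norms, vocabulary size, precision and logit margin. Henry, Rizvi-Martel and Hahn [9] treat deep fixed-precision models, including local attention, with bounds that depend on the precision and model size. In general, computable bounds do not exist [10]. These results concern general tasks. Ours are specific to recall and depend on none of these model parameters.

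**Attention dispersion.** With bounded logits, softmax weights flatten as the input grows [11]. A standard remedy multiplies the logits by $\log n$ [12, 13]. Chiang and Cholak [12] also show that a vanishing output can carry the correct answer at every length. Theorem 2(A) obtains this behavior for recall in one layer.

**Multiple heads.** Clearing the denominators of $H$ heads gives a polynomial of degree $H$. Opazo [14] combines this observation with finite differences to prove lower bounds for kernel attention. We use the same device for extrapolation. Our matching example is a form of Richardson extrapolation.

## 3 Problem Setup

### 3.1 CAT Heads and Local Heads

The vocabulary $\mathcal V\subset\mathbb R^d$ is a finite set of unit vectors, with $|\mathcal V|\ge3$ unless stated otherwise. Define
$$\delta=\min_{a\ne b}\|a-b\|,\qquad \Delta=\min_{a\ne b}\big(1-(a^\top b)^2\big)^{1/2}.$$
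Projecting orthogonally to $a$ or to $b$ gives, for distinct tokens,
$$\|\alpha a+\beta b\|\ge\Delta\max(|\alpha|,|\beta|).\tag{1}$$
In particular $\Delta\le\min(1,\delta)$. We write $\varepsilon_0=\varepsilon/\Delta$, and assume $\Delta>0$ wherever $\varepsilon_0$ appears.

An input is a word $X=x_1\cdots x_n$, with $x_j=0$ outside $1\le j\le n$. A scalar filter acts by $(X*F)_j=\sum_tF_tx_{j-t}$. The delay $D_t$ satisfies $(X*D_t)_j=x_{j-t}$.

**Definition 1 (Local head).** Let $U$, the *query context*, be the last $M$ tokens of $X$. A local head of radius $W$ computes
$$f(X)=\frac{A(X)}{Z(X)},\qquad A(X)=\sum_{j=1}^n w_jv_j,\qquad Z(X)=\sum_{j=1}^n w_j.$$
Here $w_j>0$ and $v_j\in\mathbb R^d$ are arbitrary fixed functions of $U$ and the window $x_{j-W}\cdots x_{j+W}$. We put $K=\max(2W,M)$.

A *CAT head* is the special case
$$w_j=\exp\big((X*F_k)_j^\top\,\mathbf W\,(X*F_q)_n\big),\qquad v_j=\mathbf W_v^\top(X*F_v)_j,$$
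where nonzero keys and queries may first be normalized. Definition 1 also covers per-channel filters, gates, residual connections, and stacks of convolutions and MLPs before the head.

### 3.2 Associative Recall

**Definition 2 ($N$-gram recall).** A word is an *instance* if its last $N$ tokens, the query $Q$, occur exactly once earlier. The two occurrences may overlap. The *label* $y$ is the token after the earlier occurrence. A model is *$\varepsilon$-accurate at length $L$* if $\|f(X)-y\|\le\varepsilon$ on every instance of that length.

We always take $M\ge N$. Outputs are decoded to the nearest token, so multiplying an output by a positive scalar does not affect decoding.

**Definition 3 ($N$-gram head).** A local head is an $N$-gram head if $M=N$ and, for a fixed $\tau\in\{0,1\}$, the weight $w_j$ depends only on $Q$ and the $N$ tokens ending at $j-\tau$. The values remain arbitrary local functions.

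The models in Theorems 1 and 2 of [1], and in its $N$-gram extension, are all $N$-gram heads.

## 4 Provable Length Generalization with One Head

**The optimal rate.** Our main result is the following. Proofs for this section are in Appendix A.

**Theorem 1 (Length generalization).** *Let $f$ be an $N$-gram head that is $\varepsilon$-accurate at length $L\ge25K$, with $\varepsilon\le\delta/50$. Let $X$ be any instance of length $n\ge L$, with label $y$.*

**(A)** *If $f$ is also $\varepsilon$-accurate at length $2L$, then*
$$\|f(X)-y\|\le60\,\varepsilon\,n/L.$$

**(B)** *If instead $v_j=(X*F)_j$ for a real filter $F$, then for some $\lambda=\lambda(X)>0$,*
$$\|\lambda f(X)-y\|\le150\,\varepsilon_0\,n/L.$$

**(C)** *In the setting of (B), suppose that $\varepsilon_0\le1/1200$ and $|\sum_tF_t|\ge1/2$. The latter is automatic when $F\ge0$. Then*
$$\|f(X)-y\|\le350\,\varepsilon_0\,n/L.$$

*The same statements hold for every local head, provided $y\ne y_U$. Here $y_U$ is a single token determined by $f$, $L$ and the query context $U$.*

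For orthonormal embeddings, (A) and (B) each guarantee correct decoding up to a length of order $L/\varepsilon$. The one-head example behind Theorem 3(B) shows that this length and the error rate are both optimal. For general local heads, the exceptional label cannot be removed (Proposition 2).

**Long nonnegative filters.** Theorem 2 of [1] also permits filters as long as the training context, and test inputs shorter than it. A direct calculation gives the improved rate in that whole setting.

**Proposition 1.** *Let $N=1$, $|\mathcal V|\ge2$ and $L\ge3$. Let $w_j=\exp(x_j^\top\mathbf Wx_n)$ and $v_j=(X*F)_j$, with $F\ge0$ supported on $|t|\le L-1$. Suppose $f$ is $\varepsilon$-accurate at length $L$ and $\varepsilon_0\le1/8$. Then, on instances of any length $n$:*

- *the filter satisfies $\|F-2D_{-1}\|_1\le26\varepsilon_0$;*
- *the attention mass outside the two query positions is at most $2\varepsilon_0\frac{n-2}{L-2}$;*
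- *the error is at most $26\varepsilon_0+6\varepsilon_0\frac{n-2}{L-2}$.*

The corresponding bounds in [1] have orders $L\varepsilon_0$, $n\varepsilon_0$ and $n\varepsilon_0$, and require $\varepsilon_0=O(1/L)$. The factor $2$ on $D_{-1}$ appears in the proof there, although not in the statement.

**Recall at every length.** Signed filters admit a solution that does not concentrate its attention.

**Theorem 2 (Fixed weights).** *Suppose the embeddings are orthonormal.*

**(A)** *Let $N=1$. The CAT head with*
$$F_q=D_0,\quad F_k=D_1,\quad F_v=D_0-D_1,\quad \mathbf W=(\log2)I,\quad \mathbf W_v=I$$
*outputs exactly $y/(n+1)$ on every instance of every length $n$. It therefore always decodes correctly.*

**(B)** *Let $N\ge2$ and $|\mathcal V|\ge N+4W+3$. Consider any CAT head with scalar filters supported on $|t|\le W$ and with $\mathbf W_v$ a multiple of $I$. With or without normalization, it decodes some instance incorrectly.*

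In (A), the values telescope, so the distractors cancel even though they receive almost all of the attention. Multiplying $F_v$ by $L+1$ gives a head that is exact at length $L$ but whose Euclidean error tends to $1$. Hence the second length in Theorem 1(A), the scalar in 1(B) and the tap condition in 1(C) cannot be dropped.

## 5 The Cost of Additional Heads

Several heads can cancel one another's errors on short inputs. The next result measures how quickly this cancellation can break down. Proofs for this section are in Appendix B.

**Theorem 3 ($H$ heads).** *Let $N=1$.*

**(A)** *Let $f$ be a sum of $H$ $1$-gram heads of radius $W$. Suppose it is $\varepsilon$-accurate at all lengths up to $L\ge25HK$. Then its error at every length $n\ge L$ is at most $\varepsilon\,(300Hn/L)^H$.*

**(B)** *For orthonormal embeddings, $L\ge3$ and $0<\varepsilon<1$, some sum of $H$ key-delay CAT heads is $\varepsilon$-accurate at all lengths up to $L$, yet has worst-case error at least*
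$$\frac\varepsilon2\Big(\frac n{8L}\Big)^H\qquad\text{whenever }L\le n\le L\,(2/\varepsilon)^{1/H}.$$

For fixed $H$, small error is thus guaranteed up to a length of order $L\varepsilon^{-1/H}$, and no further.

**Where the guarantees stop.** The following examples explain our restrictions on the weights and on the filter length.

**Proposition 2.** *Let $N=1$, $L\ge9$ and $\varepsilon>0$. For a suitable orthonormal vocabulary, each of the following exists.*

**(A)** *A local head with $W=3$ and $M=1$ that is $\varepsilon$-accurate at all lengths up to $2L$, but decodes an instance of length $2L+2$ incorrectly.*

**(B)** *A sum of two local heads with $W=M=1$ that has the same two properties.*

**(C)** *A $1$-gram CAT head with a signed value filter of radius $L-1$ that is exact at length $L$, but decodes a longer instance incorrectly.*

## 6 Discussion

For one convolution-augmented head, worst-case recall error is governed by the ratio of test length to training length. This follows from locality and from the freedom to change the label. It does not require the head to learn any particular filter or attention map.

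**Limitations and future work.** As in [1], we assume accuracy on all training instances and do not analyze optimization. For $N\ge2$, we do not cover filters comparable in length to $L$, or test lengths below $L$, both of which the appendix of [1] allows. We do not know whether the exceptional label can arise for linear key and query filters longer than $N$. If such a long query context contains the earlier occurrence, it determines the label, and Theorem 1 says nothing about it. Finally, Theorem 2(A) relies on exact cancellation, and we have not tested whether training finds this solution.

## Appendix A: Proofs for One Head

### A.1 Decomposing a Long Input

Fix a context $U$ ending in $Q=q_1\cdots q_N$. Subwords are always contiguous. Call a word *free* if $Q$ is not a subword of it. Fix a *filler* token $a\notin\{q_1,q_N\}$ and put $S=a^K$.

Since $K\ge N$, an occurrence of $Q$ that met a copy of $S$ would start or end inside it. Therefore:

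**(F)** No occurrence of $Q$ meets a run of at least $K$ fillers.

With $U$ fixed, each window contributes $\varphi=(wv,w)$ to $\Phi=(A,Z)$. Let $\varphi_b=w_b(v_b,1)$ be the contribution of the window $b^{2W+1}$. For a word $P$, define
$$\Gamma(P)=(\Gamma_A(P),\Gamma_Z(P))=\sum(\varphi-\varphi_a),$$
where the sum runs over all windows of $\cdots aaPaa\cdots$. Only finitely many terms are nonzero. We use two identities.

**(I1)** If $|B|=|B'|=K$ and $|P|=|P'|$, then for all words $R,R'$,
$$\Phi(RBPB'R')-\Phi(RBP'B'R')=\Gamma(BPB')-\Gamma(BP'B').$$
Indeed, only windows meeting $P$ change, and they lie inside $BPB'$ because $K\ge2W$.

**(I2)** Lengthening a run of at least $K$ copies of $b$ by one token adds $\varphi_b$ to $\Phi$, and adds $\varphi_b-\varphi_a$ to $\Gamma$. Indeed, the multiset of windows gains one copy of $b^{2W+1}$ and is otherwise unchanged.

Now let $X$ be an instance of length $n\ge8K$ ending in $U$. Mark its first $K$ positions, and all positions within distance $K$ of either occurrence of $Q$. This marks at most $6K$ positions and leaves at most two intervals. If one of these is shorter than $K$, mark it too.

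At most $7K$ positions are now marked, including $U$ and the label. One or two intervals remain, which we call *gaps*. A *skeleton* of $X$ is obtained by replacing each gap with a run of at least $K$ fillers.

**Lemma 1.** *Every skeleton $X_0$ is an instance with the same context and label as $X$. For each integer $p\ge2K$,*
$$\Phi(X)=\Phi(X_0)+(n-|X_0|)\varphi_a+\sum_{k=1}^m\big[\Gamma(P_k)-\Gamma(P_k')\big],\qquad m\le \frac np+2.\tag{2}$$
*Here $P_k$ and $P_k'$ are free and have equal length, at most $p+2K$. Each is a subword of $X$ with some tokens overwritten by $a$.*

*Proof.* Split each gap of length $g$ into $\lceil g/p\rceil$ nearly equal blocks. Their lengths lie in $[K,p]$. Overwrite the blocks with fillers one at a time. By (F), this creates no occurrence of $Q$.

Let $P_k$ be the $k$th block together with the $K$ current tokens on each side, just before it is overwritten. Let $P_k'$ be the same stretch just afterwards. Both are free, since they avoid the two occurrences. By (I1), this step subtracts $\Gamma(P_k)-\Gamma(P_k')$ from $\Phi$. Finally, adjust the run lengths using (I2). By (F), this too creates no occurrence. ∎

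### A.2 Proof of Theorem 1

Fix one filler for each context $U$, and put $p=\lceil L/4\rceil$. Call a word *short* if it is free and has length at most $p+2K$. A *host* is an instance of length $L$ that ends in $U$ and contains $a^{p+4K}$. Set
$$\eta=\frac{4\varepsilon}{\delta-2\varepsilon}\le\frac{25\varepsilon}{6\delta}\le\frac1{12}.$$

**Lemma 2.** *Suppose two hosts have different labels and both have $Z\le\zeta$. Let $(\alpha,\beta)=\Gamma(P)$ for a short word $P$. Then, for either label $u$,*
$$|\beta|\le\eta\zeta,\qquad\|\alpha-\beta u\|\le(2+\eta)\varepsilon\zeta.$$
*If $f$ is $\varepsilon$-accurate at length $2L$, the same holds for $(\alpha,\beta)=L\varphi_a$.*

*Proof.* Write $P$ into the long run of a host, leaving at least $K$ fillers on each side. By (F), the result is an instance of length $L$ with the same context and label. By (I1), $\Phi$ increases by $(\alpha,\beta)$. For the last claim, lengthen the run by $L$ instead and use (I2).

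Accuracy gives $\|A-Zu\|\le\varepsilon Z$ both before and after the change. Hence
$$\|\alpha-\beta u\|\le\varepsilon(2\zeta+|\beta|).$$
This holds for both labels, so $\delta|\beta|\le2\varepsilon(2\zeta+|\beta|)$. Both bounds follow. ∎

Let $X$ be the test instance and put $\rho=n/L$. Choose a skeleton $X_0$ of length $L$, giving one gap length exactly $K$ if there are two. The remaining run has length at least $L-8K\ge p+8K$, so $X_0$ is a host. Write $z=Z(X_0)$. In (2) we have $m\le6\rho$.

**Step 1: a second host.** We find a host $Y$ with a label other than $y$ and with $Z(Y)\le1.2z$.

For a general local head, fix a host that minimizes $Z$, and define $y_U$ to be its label. If $y\ne y_U$, this host will do.

For an $N$-gram head we construct $Y$ for every $y$. Write $X_0=RQR'$, displaying the earlier occurrence. Put $Q^-=q_1\cdots q_{N-1}$ and $Q^+=q_2\cdots q_N$. Choose $y'\notin\{y,q_N\}$ and form
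$$Y_1=R\,Q^-\,S\,Q\,y'\,S\,Q^+R'.$$
The word $RQ^-$ is free, $Qy'$ contains $Q$ once, and $Q^+R'$ contains $Q$ exactly once, as its suffix. By (F), $Y_1$ is an instance with label $y'$ and context $U=Q$.

The $N$-grams of $Y_1$, including those that use left padding, consist of the $N$-grams of $X_0$, of $Q^-SQ^-$, and of $Q^+y'SQ^+$. The last two groups have total weights
$$\Gamma_Z(Q^-)+(N-1+K)w_a\qquad\text{and}\qquad\Gamma_Z(Q^+y')+(N+K)w_a.$$
When $\tau=1$, the sum defining $Z$ omits the final $Q$ and includes the all-zero $N$-gram. This correction is the same for $X_0$ and $Y_1$.

Delete $2N+2K-1\le4K$ fillers from the long run of $Y_1$. The result is a host $Y$ with
$$Z(Y)=z+\Gamma_Z(Q^-)+\Gamma_Z(Q^+y').$$
Both $Q^-$ and $Q^+y'$ are short. Applying Lemma 2 with $\zeta=\max(z,Z(Y))$ gives $\zeta\le z+2\eta\zeta$. Thus $\zeta\le1.2z$, as required.

In either case, Lemma 2 now applies with $\zeta=1.2z$. For every short $P$, and either host label $u$,
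$$|\Gamma_Z(P)|\le\frac{5\varepsilon z}{\delta}\le0.1z,\qquad\|\Gamma_A(P)-\Gamma_Z(P)u\|\le2.5\,\varepsilon z.\tag{3}$$
Substituting this into (2) gives
$$\|A(X)-Z(X)y\|\le\varepsilon z+(\rho-1)Lw_a\|v_a-y\|+30\,\varepsilon z\rho.\tag{4}$$

**Step 2: the denominator.** Windows of $X_0$ that miss the gaps also occur at the corresponding positions of $X$. Consider a gap of length $g$ in $X_0$, and let $B,B'$ be the $K$ tokens on its two sides. Every window meeting this gap lies inside $Ba^gB'$.

The total weight of these windows is at most that of all windows meeting $Ba^gB'$ in $\cdots aBa^gB'a\cdots$. By (I2), the latter weight is
$$\Gamma_Z(BSB')+(g+2K+2W)w_a.$$
The word $BSB'$ is short. Summing over at most two gaps and using (3), we obtain
$$Z(X)\ge z-0.2z-(L+6K)w_a\ge0.8z-2Lw_a.\tag{5}$$

**Step 3: part (A).** By Lemma 2, the bounds (3) also hold for $L\varphi_a$. Thus $Lw_a\le0.1z$ and $Lw_a\|v_a-y\|\le2.5\varepsilon z$. The right side of (4) is at most $32.5\,\varepsilon z\rho$, and (5) gives $Z(X)\ge0.6z$. Dividing proves (A).

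**Step 4: part (B).** Put $\sigma=\sum_tF_t$, so that $v_b=\sigma b$ for every token $b$. One of the two host labels, say $u$, satisfies $u^N\ne Q$. If $u\ne a$, put $b=u$. Otherwise choose $b\notin\{a,q_N\}$. In both cases $b\ne a$, $u\in\{a,b\}$, and the words $b^K$ and $b^{K+p}$ are short.

By (I2), $\Gamma(b^{K+p})-\Gamma(b^K)=p(\varphi_b-\varphi_a)$. Hence (3) gives
$$p|w_b-w_a|\le10\varepsilon_0z,\qquad p\,\|\sigma(w_bb-w_aa)-(w_b-w_a)u\|\le5\varepsilon z.$$
The vector in the second bound is a combination of $a$ and $b$. Its coefficient on $a$ is either $-\sigma w_a$ or $-\sigma w_a-(w_b-w_a)$. By (1), $p|\sigma|w_a\le15\varepsilon_0z$, and so
$$L|\sigma|w_a\le60\varepsilon_0z.\tag{6}$$
Also, (3) gives $\|\Gamma_A(P)\|\le7.5\varepsilon_0z$ for short $P$. The first component of (2) now yields
$$\|A(X)-zy\|\le\varepsilon z+60\varepsilon_0z(\rho-1)+90\varepsilon_0z\rho\le150\varepsilon_0z\rho.$$
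This proves (B), with $\lambda=Z(X)/z$.

**Step 5: part (C).** If $|\sigma|\ge1/2$ and $\varepsilon_0\le1/1200$, then (6) gives
$$Lw_a\le120\varepsilon_0z\le0.1z,\qquad Lw_a\|v_a-y\|\le180\varepsilon_0z.$$
So the right side of (4) is at most $210\,\varepsilon_0z\rho$, and $Z(X)\ge0.6z$ by (5). Dividing proves the bound. Finally, if $F\ge0$, then $\sigma\ge\|f(X_0)\|\ge1-\varepsilon\ge1/2$. ∎

### A.3 Proof of Proposition 1

Fix a query $q$ and scale the weights so that $q$ has weight $1$. Let $b$ be a heaviest token other than $q$, with weight $r$. Put
$$Z=2+(L-2)r,\qquad s_\pm=\sum_{t=1}^{L-2}F_{\pm t},\qquad T=\sum_{j,k=1}^{L-2}F_{j-k}.$$
The numerator is $\sum_{j,k}w_jF_{j-k}x_k$. Applying (1) to the error on $qb^{L-2}q$, whose label is $b$, gives
$$2F_0+F_{L-1}+F_{1-L}+r(s_++s_-)\le\varepsilon_0Z,\tag{7}$$
$$|s_-+s_++rT-Z|\le\varepsilon_0Z.\tag{8}$$
Doing the same for $b^{L-2}qq$, whose label is $q$, and using $F\ge0$, gives
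$$s_++rT\le\varepsilon_0Z,\tag{9}$$
$$F_{-1}+F_1+2F_0+2rs_-+rF_{1-L}\ge(1-\varepsilon_0)Z.\tag{10}$$

By (8) and (9), $(1-2\varepsilon_0)Z\le s_-\le(1+\varepsilon_0)Z$. Then (7) gives $r\le1$. In (10), the term $F_1$ is at most $\varepsilon_0Z$ by (9), and the last three terms on the left total at most $2\varepsilon_0Z$ by (7). Therefore
$$(1-4\varepsilon_0)Z\le F_{-1}\le s_-\le(1+\varepsilon_0)Z.$$
Together with (7) and (9), this shows that all other taps sum to at most $7\varepsilon_0Z$.

Next, $s_-+T\ge(L-2)F_{-1}$. So (7) and (9) give $r(L-2)F_{-1}\le2\varepsilon_0Z$. Since $F_{-1}\ge Z/2$, we get
$$r(L-2)\le4\varepsilon_0,\qquad 2\le Z\le2+4\varepsilon_0\le2.5.$$
Hence $|F_{-1}-2|\le8\varepsilon_0$ and $\|F-2D_{-1}\|_1\le26\varepsilon_0$.

On an instance of length $n$ with query $q$, the mass $\mu$ outside the query positions is at most $(n-2)r/2$. This is the second claim. With the filter $2D_{-1}$, the output would be $(1-\mu)y$ plus a vector of norm at most $2\mu$. The actual error is therefore at most $3\mu+26\varepsilon_0$. ∎

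### A.4 Proof of Theorem 2

**(A)** Let the query $q$ occur first at position $i$. Then $w_{i+1}=2$ and all other weights equal $1$. Thus $Z=n+1$ and
$$A=\sum_{j=1}^n(x_j-x_{j-1})+(x_{i+1}-x_i)=q+(y-q)=y.$$

**(B)** Suppose the head always decodes correctly. Absorb $\mathbf W_v$ into $F=F_v$, which must be nonzero, and write $G=F_k$. Choose a query $Q$ of distinct tokens and a filler $a$ not in $Q$. All inputs below end in $SQ$, so they have the same query vector $\bar q$.

Let $P=b_{-2W}\cdots b_{2W}$ consist of distinct tokens other than $a$. In any copy of $P$, the middle position contributes $\gamma(P)b_0$ to $A$, where
$$\gamma(P)=\sum_tF_t\exp\Big(\sum_sG_s\,\phi(b_{t-s})\Big),\qquad\phi(b)=b^\top\mathbf W\bar q.$$
If keys are normalized and $G\ne0$, divide $\phi$ by $\|G\|_2$, which is the norm of every key in this formula.

We claim that $\gamma(P)=0$ when $P$ is free. For every token $y$ and every $k$, the word $(PS)^kQySQ$ is an instance with label $y$. In its numerator, $b_0$ has coefficient $k\gamma(P)+O(1)$, while each token outside $P\cup\{a\}$ has coefficient $O(1)$. Decoding selects a largest coefficient. If $\gamma(P)>0$, take $y\notin P\cup\{a\}$. If $\gamma(P)<0$, take $y=b_0$. Either way decoding fails for large $k$, which proves the claim.

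Suppose $G\ne0$, and let $t^*=\max\operatorname{supp}F$ and $s^*=\min\operatorname{supp}G$. The slot $t^*-s^*$ enters only the term $t=t^*$ of $\gamma$. Given tokens $b,b'\ne a$, fill the other $4W$ slots with distinct tokens outside $Q\cup\{a,b,b'\}$, and put $b$ or $b'$ in this slot. Each of the two words contains at most one token of $Q$, so it is free because $N\ge2$. The claim then forces $\phi(b)=\phi(b')$.

Thus, whether or not $G=0$, all windows of distinct tokens other than $a$ have equal weight. It follows that $\gamma(P)=0$ even when $P$ is not free.

Take an instance $P_1QyP_2SQ$ in which $|P_1|=|P_2|=2W$ and $P_1QyP_2$ consists of distinct tokens other than $a$. The label has coefficient zero. Replacing it with an unused token changes no weight, and hence does not change the output. It does change the label, which is a contradiction. ∎

## Appendix B: Proofs for Section 5

### B.1 Proof of Theorem 3

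**(A)** Fix an instance $X$ of length $n\ge L$, with query $q$ and label $y$. Write $w_h(b)$ for the weight that head $h$ assigns to the $1$-gram $b$. On every instance with query $q$,
$$Z_h=\kappa_h+\sum_{j:\,x_j\ne q}w_h(x_j),\tag{11}$$
where $\kappa_h=2w_h(q)$ if the delay is $0$, and $\kappa_h=w_h(q)+w_h(0)$ if it is $1$. Averaging over the $n-2$ non-query tokens of $X$, we find a token $a\ne q$ with
$$\sum_h\frac{w_h(a)}{Z_h(X)}\le\frac H{n-2}.\tag{12}$$
Use $a$ as the filler, and let $\Phi$ collect $(A_h,Z_h)$ for all heads. Put $p=\lceil L/(4H)\rceil$. Let $X_0$ be the skeleton whose gaps have length exactly $K$, so that $|X_0|\le8K$.

By (I1) and (I2), inserting $PS$ directly after the first gap adds $\Gamma(P)+(|P|+K)\varphi_a$ to $\Phi$. Inserting $a^j$ there adds $j\varphi_a$. These increments add up when insertions are repeated.

In (2), use $|P_k|=|P_k'|$ and split $n-|X_0|$ into at most $\lceil n/p\rceil$ parts of size at most $p$. This gives
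$$\Phi(X)=\Phi(X_0)+\sum_{k=1}^{m'}\xi_k^*\Psi_k,\qquad\xi_k^*\in\{\pm1\},\qquad m'\le\frac{3n}p+5\le\frac{17Hn}L.$$
Each $\Psi_k$ is the increment from inserting a free word of length at most $p+3K$.

Let $g(\xi)$ be the value of
$$\sum_hA_h\prod_{h'\ne h}Z_{h'}-y\prod_hZ_h$$
at $\Phi(X_0)+\sum_k\xi_k\Psi_k$. Then $g$ is a polynomial of degree at most $H$, and
$$g(\xi^*)=(f(X)-y)\prod_hZ_h(X).$$

Each $\nu\in\mathbb Z_{\ge0}^{m'}$ with $|\nu|\le H$ corresponds to an instance $X_\nu$ with label $y$, obtained by making insertion $k$ exactly $\nu_k$ times. Its length is at most $8K+H(p+3K)\le L$. Apart from at most $L-2$ fillers, it uses each position of $X$ at most $H+1$ times. By (11) and (12), $Z_h(X_\nu)\le(2H+1)Z_h(X)$. Accuracy therefore gives
$$\|g(\nu)\|\le\varepsilon(3H)^H\prod_hZ_h(X).$$

Newton's interpolation formula, with forward differences $\partial^\nu$, reads
$$g(\xi^*)=\sum_{|\nu|\le H}\partial^\nu g(0)\prod_k\binom{\xi_k^*}{\nu_k}.$$
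Each binomial coefficient has absolute value at most $1$. Each difference is a signed sum of at most $2^H$ of the values just bounded. The number of terms is $\binom{m'+H}H\le(18e\,n/L)^H$. So the error is at most $\varepsilon(108e\,Hn/L)^H$, and $108e<300$.

**(B)** Put $r=(\varepsilon/2)^{1/H}/L$ and choose distinct $r_1,\dots,r_H\in[r/2,r]$. Let $f_h$ be the CAT head with $F_k=D_1$, $F_q=F_v=D_0$, $\mathbf W=\log(1/r_h)I$ and $\mathbf W_v=I$. Write $t=n-1$, and let $\bar x$ be the average of the tokens outside the label position. Then
$$f_h(X)=y+(\bar x-y)\frac{r_ht}{1+r_ht}.$$
Dividing by $t$ and taking partial fractions shows that there are constants $c_h$ with
$$\prod_h\frac{r_ht}{1+r_ht}=\sum_hc_h\frac{r_ht}{1+r_ht}.$$
Letting $t\to\infty$ gives $\sum_hc_h=1$. Absorb $c_h$ into the value matrix of head $h$. The error of $\sum_hc_hf_h$ is exactly
$$\|\bar x-y\|\prod_h\frac{r_ht}{1+r_ht}.$$
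For $n\le L$, this is at most $2(rL)^H=\varepsilon$.

On the instance $qya^{n-3}q$ with $q,y,a$ distinct, we have $\|\bar x-y\|\ge1$. For $L\le n\le1/r$, each factor is at least $rn/8$, which gives the lower bound. When $H=1$, the output on this instance is proportional to $y+r_1(n-3)a+2r_1q$. Decoding therefore fails once $n>3+4L/\varepsilon$. ∎

### B.2 Proof of Proposition 2

**(A)** Take distinct tokens $q=t_0,t_1,\dots,t_L,y$, and let
$$X^*=t_0\,y\,t_1\,y\cdots t_{L-1}\,y\,t_L\,q.$$
Set $v_j=x_j$ and $w_j=e^{c\ell_j}$. For queries other than $q$, let $\ell_j=\mathbf 1[x_{j-1}=x_n]$. For the query $q$, use the first rule that applies:

- $\ell_j=4$ if $x_{j-1}=q$ and $x_j\ne y$;
- $\ell_j=3$ if $x_j=y$ and $x_{j-3}\cdots x_j$ is not a subword of the zero-padded $X^*$;
- $\ell_j=2$ if $x_{j-2}x_{j-1}x_j=t_{L-1}\,y\,t_L$;
- $\ell_j=1$ if $x_{j-1}=q$;
- $\ell_j=0$ otherwise.

As $c\to\infty$, the output tends to the label unless the highest level present is $2$. In that case there is no level $3$, so every pair $t_sy$ with $s\ge1$ is preceded by $t_{s-1}y$. The input then contains $t_0y\cdots t_{L-1}yt_L$ and has length greater than $2L$.

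Only finitely many instances have length at most $2L$, so a large $c$ gives $\varepsilon$-accuracy on all of them. On $X^*$, the output tends to $t_L$, whereas the label is $y$.

**(B)** Let $X^*=qt_1\cdots t_{2L}q$, with $q,t_1,\dots,t_{2L}$ distinct. The first head has $v_j=x_j$ and $w_j=\exp(c\,\mathbf 1[x_{j-1}=x_n])$. The second has $(w_j,v_j)=(1,2t_2)$ when $x_{j-1}x_j$ is a subword of $0X^*$, and $(w_j,v_j)=(e^c,0)$ otherwise.

An instance built only from these pairs must start at $q$ and complete the cycle before it can repeat a token. So, as $c\to\infty$, the second head vanishes on all instances of length at most $2L$, while the first tends to the label. On $X^*$, the sum tends to $t_1+2t_2$, whereas the label is $t_1$.

**(C)** Take $F_k=F_q=D_0$, $\mathbf W=(\log2)I$, $\mathbf W_v=(L+2)I$ and
$$F_v=D_{-1}+\tfrac12D_{L-1}-\tfrac1{L+2}\sum_{|t|\le L-1}D_t.$$
At length $L$ we have $Z=L+2$ and $w_L=2$. With $w_0=0$, position $k$ enters the output with coefficient $w_{k-1}+\mathbf 1[k=1]-1$. This equals $1$ at the label position and $0$ elsewhere, so the head is exact.

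The taps of $F_v$ sum to $(8-L)/(2L+4)<0$. By (I2), on $qy^{n-2}q$ the coefficient of $y$ in $A$ tends to $-\infty$ as $n$ grows. An absent token has coefficient $0$, so decoding eventually fails. ∎
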